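\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\renewcommand{\phi}{\varphi}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A uniformly optimal algorithm for stochastic bandits\\ with many plays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic bandits with rewards in an exponential family, where $m$ out of $K$ arms are played in each of $T$ rounds. We construct one algorithm whose regret, on \emph{every} instance, is within $o(\sqrt{mKT})$ of that of the best strategy which knows the means up to a permutation, as soon as $m$ and $mT/K$ tend to infinity. It is therefore minimax optimal with the exact constant when $m\leq K/2$, and Bayes optimal at the same scale for all exchangeable priors at once. It is also asymptotically optimal in the sense of Lai and Robbins. No algorithm can match this oracle when $m$ stays bounded.
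\end{abstract}

\section{Introduction}

A bandit strategy is usually judged in one of two ways. One may fix the arms and let the horizon $T$ grow. The target is then the logarithmic lower bound of \citet{LR85}. Or one may fix $T$ and look at the worst instance. The target is then the rate $\sqrt{KT}$, attained by the MOSS algorithm of \citet{AB09}. \citet{MG17} proved that a single algorithm, kl-UCB$^{++}$, meets both targets in exponential families. This has since been obtained for bounded rewards \citep{GHMS22}, for variants of Thompson sampling \citep{JXSXG21}, and together with further finite-time guarantees \citep{L18}; see \citet{QJZ25} for an overview.

M\'enard and Garivier observe that the difficulty lies in the instances that depend on $T$, whose gaps are of order $\sqrt{K/T}$. Yet the two criteria say little about these instances. The first does not see them. The second retains only the worst of them, and only up to a constant factor. The question behind both is whether one strategy can be the best possible \emph{on each of them}.

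Taken literally, this is impossible: always playing arm~$1$ cannot be beaten when arm~$1$ is optimal. A minimal way to exclude such competitors is to ask that they ignore the labels of the arms. The best competitor is then an oracle which is given the list of the means, but is not told which arm has which. We call a strategy \emph{uniformly optimal} if it matches this oracle on all instances, up to a term negligible with respect to the minimax rate.

To our knowledge, no bandit strategy has been shown to have this property. The instance-wise guarantees of \citet{L18} hold up to constant factors, and only against competitors that also perform well on other instances. \citet{ZLW26} tune a greedy rule from the list of the means and then replace this list by estimates, but their oracle is the tuned greedy rule. When $m$ arms are played per round, the logarithmic constant is known and attained \citep{AVW87,KHN15}, and the rate $\sqrt{mKT}$ is attained up to a constant by mirror descent \citep{ABL14} and up to a logarithm by a version of MOSS \citep{YWLL25}. If $m$ is proportional to $K$, the horizon is fixed and the means are drawn from a \emph{known} prior, the relaxation of \citet{W88} gives strategies that are Bayes optimal as $K\to\infty$ \citep{BS20,ZF21}.

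Outside of bandits, the question is classical. It is the compound decision problem of \citet{R51}, for which the permutation-invariant oracle was analyzed by \citet{HR55}, \citet{GR09} and \citet{HNW24}. \citet{OS15} and \citet{VV16} compete with similar oracles in distribution estimation. In all these works the data are given in advance.

\paragraph{Contributions.}
We determine when uniformly optimal strategies exist. Suppose that $m\leq K/2$ and that the average number $mT/K$ of pulls per arm tends to infinity. Then they exist \emph{if and only if $m\to\infty$}, however slowly. No other relation between $m$, $K$ and $T$ is needed. The algorithm that we construct, called Census, is in addition asymptotically optimal on every fixed instance. Up to $o(\sqrt{mKT})$, it does at least as well on every instance as kl-UCB$^{++}$, as Thompson sampling, and as the Bayes optimal strategy of any exchangeable prior. Its worst-case regret is $1+o(1)$ times the minimax regret.

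The plan is that of Robbins: estimate the distribution of the means, then apply to each arm the best one-armed rule for this distribution. Three obstacles are specific to bandits. First, the oracle samples adaptively and knows exactly how many arms of each kind remain to be found. We show by a martingale argument that it nevertheless treats all large groups of arms by nearly the same rule. Second, the regret depends on about $m$ arms, which may form an arbitrarily small fraction of the population and must be estimated on their own scale. Third, the estimation has to be paid for in regret, although some gaps may be much larger than the critical ones.

Section~\ref{sec:setting} sets the notation, and Section~\ref{sec:algo} describes the algorithm and states the three theorems. They are proved in Sections~\ref{sec:proof1}, \ref{sec:proof2} and~\ref{sec:proof3}. Section~\ref{sec:conclusion} discusses their limits, and Appendix~\ref{app} contains four elementary lemmas.

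\section{Notation and Setting}\label{sec:setting}

\paragraph{Exponential families.}
The reward distributions have densities $\exp(x\theta-b(\theta))$ with respect to a fixed measure, and the natural parameter set is open. We index them by their mean $u\in I$, write them $\nu_u$, and set $\kl(u,v)=\KL(\nu_u,\nu_v)$. Following \citet{MG17}, we assume that all variances in the family are at most $V$, and that the means of the arms lie in a known interval $[\mu^-,\mu^+]\subset I$ of length $D>0$. Bernoulli and Gaussian rewards are the main examples.

The parameter set is then $\R$, and each $\nu_u$ is sub-Gaussian with variance proxy $V$. Let $V_{\min}$ be the least variance on $[\mu^-,\mu^+]$ and $C_0=(V/V_{\min})^2$. For $u,v\in[\mu^-,\mu^+]$,
\begin{equation}\label{eq:chi}
\kl(u,v)\leq\log\int\Big(\frac{\mathrm d\nu_u}{\mathrm d\nu_v}\Big)^2\dd\nu_v\leq C_0\frac{(u-v)^2}{V}\,.
\end{equation}
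The first inequality is Jensen's. The middle term equals $b(2\theta-\theta')-2b(\theta)+b(\theta')\leq V(\theta-\theta')^2$, and $|\theta-\theta'|\leq|u-v|/V_{\min}$.

\paragraph{Regret.}
An instance is a vector $\mu\in[\mu^-,\mu^+]^K$, with ordered entries $\mu_{(1)}\geq\dots\geq\mu_{(K)}$. In round $t\leq T$ the player chooses a set $S_t$ of $m$ arms and observes an independent reward from each. We speak of $m$ \emph{slots}, and denote by $N_a(T)$ the number of pulls of arm $a$. A strategy $\pi$ may be randomized and may depend on $m$, $K$, $T$ and the family. Its regret is
\[
R^\pi_T(\mu)=T\sum_{i=1}^m\mu_{(i)}-\E\sum_{t=1}^T\sum_{a\in S_t}\mu_a\,.
\]
Throughout, $n=mT/K$ and $\omega=\min(m,n)$.

\paragraph{The oracle.}
A strategy is \emph{symmetric} if it begins by relabeling the arms uniformly at random. The oracle regret is
\[
R_T^\circ(\mu)=\inf_{\pi\text{ symmetric}}R_T^\pi(\mu)=\inf_\pi\frac1{K!}\sum_{\sigma}R_T^\pi(\mu_{\sigma(1)},\dots,\mu_{\sigma(K)})\,.
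\]
The infimum is taken separately for each $\mu$, so that $\pi$ may use the exact list of the means.

\section{The Census Algorithm}\label{sec:algo}

Here is an outline of the algorithm. Phases 1 to 4 are specified in Section~\ref{sec:proof1}, and Phase~0 in Section~\ref{sec:proof2}.

\begin{center}\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Parameters:} $m$, $K$, $T$ and the exponential family.
\begin{enumerate}\setcounter{enumi}{-1}
\item \textbf{Test.} If $T\geq K^4$, try to settle the arms whose means are far from $\mu_{(m)}$.
\item \textbf{Centering.} Run an optimistic index strategy for a short time, and reserve a slot for each arm that is clearly good.
\item \textbf{Census.} From random subsamples, estimate the distribution of the remaining means, and separately its upper tail.
\item \textbf{Planning.} Compute the best one-armed rule for these estimates.
\item \textbf{Execution.} Apply this rule independently to every remaining arm. The arms that complete a set number of pulls join a small pool, from which an index strategy fills the free slots.
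\end{enumerate}
\end{minipage}}\end{center}

We write $R_T(\mu)$ for the regret of Census.

\begin{theorem}[Uniform optimality]\label{th:uniform}
There is a bounded function $\varepsilon$, depending only on the family and on $[\mu^-,\mu^+]$, such that $\varepsilon(\omega)\to0$ as $\omega\to\infty$ and, for all $m\leq K$, all $T$ and all instances $\mu$,
\[
R_T(\mu)\leq R_T^\circ(\mu)+\varepsilon(\omega)\sqrt{VmKT}\,.
\]
\end{theorem}

\begin{theorem}[Asymptotic optimality]\label{th:asymptotic}
For all fixed $m$, $K$ and $\mu$,
\[
\limsup_{T\to\infty}\frac{R_T(\mu)}{\log T}\leq\sum_{a:\,\mu_a<\mu_{(m)}}\frac{\mu_{(m)}-\mu_a}{\kl(\mu_a,\mu_{(m)})}\,.
\]
\end{theorem}

This is the constant in the lower bound of \citet{AVW87}, which reduces to that of Lai and Robbins for $m=1$. The next result shows that $m$ must grow in Theorem~\ref{th:uniform}.

\begin{theorem}[Few plays]\label{th:converse}
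For every $m\geq1$ there are constants $\gamma_m>0$ and $n_m$, depending also on the family and on $[\mu^-,\mu^+]$, with the following property. If $K\geq2m$ and $n\geq n_m$, then every strategy $\pi$ has an instance $\mu$ with
\[
R_T^\pi(\mu)\geq R_T^\circ(\mu)+\gamma_m\sqrt{VmKT}\,.
\]
\end{theorem}

Theorem~\ref{th:uniform} contains the usual notions of optimality at the scale $\sqrt{mKT}$, with their exact constants.

\begin{corollary}\label{cor}
Let $R_T^*=\inf_\pi\sup_\mu R_T^\pi(\mu)$. If $m\leq K/2$ and $\omega\to\infty$, then
\[
\sup_\mu R_T(\mu)\sim R_T^*\sim\sup_\mu R_T^\circ(\mu)\,.
\]
For every exchangeable prior on $\mu$, the Bayes regret of Census exceeds the optimal Bayes regret by at most $\varepsilon(\omega)\sqrt{VmKT}$.
\end{corollary}

\begin{proof}
We have $\sup R_T^\circ\leq R_T^*\leq\sup R_T\leq\sup R_T^\circ+\varepsilon(\omega)\sqrt{VmKT}$, and the last term is $o(R_T^*)$ by Lemma~\ref{lem:rate}. Under an exchangeable prior, averaging over permutations gives $\E R_T^\pi(\mu)\geq\E R_T^\circ(\mu)$ for every $\pi$.
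\end{proof}

\section{Proof of Theorem~\ref{th:uniform}}\label{sec:proof1}

This section analyzes Phases 1 to 4. Section~\ref{sec:proof2} checks that Phase~0 preserves the bound.

\paragraph{Conventions.}
We multiply all rewards by $\sqrt{n/V}$. In these units
\begin{equation}\label{eq:units}
V=n\,,\qquad\sqrt{VmKT}=mT=Kn\,,\qquad D=O(\sqrt n)\,,
\end{equation}
and $C_0$ is unchanged. Note that $n\leq T$. We fix $\eta\in(0,1)$ and construct an algorithm with
\begin{equation}\label{eq:goal}
R_T(\mu)\leq R_T^\circ(\mu)+\big(C\eta+o(1)\big)mT\,.
\end{equation}
The letter $C$ denotes numerical constants. All the parameters chosen below depend only on $\eta$ and on the model. The symbols $o$ and $O$ refer to $\omega\to\infty$ with $\eta$ fixed, and are uniform in everything else.

Each routine uses only the rewards that it has collected itself, so we may assume that it reads its own independent sequence of rewards for each arm. The regret of a round is nonnegative. We may therefore analyze a program that lasts more than $T$ rounds, and interrupt it at the horizon.

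\paragraph{The index routine.}
For $\kappa\geq1$, let $U_{a,0}=\mu^+$, and let $U_{a,k}$ be the projection on $[\mu^-,\mu^+]$ of $\hmu_{a,k}+\kappa(n/k)^{3/4}$, where $\hmu_{a,k}$ is the mean of the first $k$ rewards of arm $a$. Let $\xi_a=\sup_k(\mu_a-U_{a,k})_+$. By Lemma~\ref{lem:index}, for all $r>0$,
\begin{equation}\label{eq:index}
\E\xi_a\leq\frac C{\kappa^2}\,,\qquad\sum_{k\geq0}\E(U_{a,k}-\mu_a-r)_+\leq D+n\psi(\kappa,r)\,,
\end{equation}
where $\psi(\kappa,r)=C(\kappa^{4/3}r^{-1/3}+r^{-1})$.

The \emph{index routine} fills the slots that it is given with the available arms of largest current index $U_a$. If it plays $B$, and $S$ is an available set of the same size, then for every nondecreasing $1$-Lipschitz function $f$,
\begin{equation}\label{eq:optimism}
\sum_{a\in S}f(\mu_a)-\sum_{a\in B}f(\mu_a)\leq\sum_{a\in S}\xi_a+\sum_{a\in B}(U_a-\mu_a)_+\,.
\end{equation}
This is the decomposition used by \citet{BL13} and \citet{MG17}. Unless stated otherwise, $\kappa$ is fixed so that $\E\xi_a\leq\eta$.

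\paragraph{Decomposition of the regret.}
Phase~1 returns a level $\ell$ and two disjoint sets of arms $A$ and $F$ with $|A|+|F|=m$. Let $m'=|F|$. We call the arms outside $A$ \emph{working arms}. For a constant $\rho\geq1$ chosen in Step~1, the error of Phase~1 is measured by
\[
\cE=\sum_{a\in A}(\ell-\mu_a)_++\max_{\substack{S\cap A=\emptyset\\|S|\leq m}}\sum_{a\in S}(\mu_a-\ell)_++\sum_{a\in F}(\ell-\rho-\mu_a)_+\,.
\]

After Phase~1, the arms of $A$ are played in every round. Each of the other $m'$ slots receives either a working arm, at \emph{cost} $c_a=(\ell-\mu_a)_+$, or a \emph{dummy}, at cost $\rho$. To play a dummy is to play an arm of $F$ that is not otherwise used in the round, and to discard its reward. There are always enough such arms. From Phase~2 on, the index routine has access to $m'$ dummies, which it treats as arms with mean and index $\ell-\rho$.

Let $v_0=m\ell+\sum_{a\in A}(\mu_a-\ell)$. The mean reward of a round of this kind is at least $v_0-\cE$ minus its cost. On the other hand, any set $S$ of $m$ arms has mean reward at most $v_0+\cE-\sum_{a\in S\setminus A}c_a$.

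Fix a symmetric strategy $\pi$, run independently of our algorithm, and let $\Cost^\pi=\sum_{a\notin A}c_a\E^\pi N_a(T)$. Let $\Cost$ be the total cost of Phases 2 to 4, which last at least $T$ rounds. Let $R^{(1)}$ be the regret of Phase~1. Comparing the $T$ rounds that follow Phase~1 with the $T$ rounds of $\pi$ gives
\begin{equation}\label{eq:decomp}
R_T(\mu)\leq R_T^\pi(\mu)+R^{(1)}+2T\,\E\cE+\E\big[\Cost-\Cost^\pi\big]\,.
\end{equation}

\paragraph{Step 1: Centering.}
Choose $r$ with $\psi(\kappa,r)\leq\eta$, and let $\epsilon_0=\eta/(1+r)$ and $T_0=\lceil\epsilon_0T\rceil$. Run the index routine on all arms for $T_0$ rounds. By \eqref{eq:index} and \eqref{eq:optimism}, its regret is at most
\[
mT_0(\eta+r)+K(D+n\eta)\leq(2\eta+o(1))mT\,.
\]
Pick one of these rounds uniformly at random. Let $B$ be the set played in it, and $U_a$ the indices at its beginning. Play $B$ for $T_0$ further rounds, which doubles the expected regret. The new empirical means $\widetilde\mu_a$ satisfy $\E[(\widetilde\mu_a-\mu_a)^2\mid B]\leq n/T_0\leq1/\epsilon_0$ for $a\in B$.

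Let $w=1/(\eta\epsilon_0)$, and let $\ell$ be $\min_{a\in B}U_a$ plus an independent uniform variable on $[0,w]$. Set
\[
A=\{a\in B:\widetilde\mu_a\geq\ell\}\,,\qquad F=B\setminus A\,,\qquad\rho=w+r'\,,
\]
where $\psi(\kappa,r')\leq\eta\epsilon_0$. We bound three contributions to $\cE$.
\begin{itemize}
\item An arm of $B$ contributes to the first two terms only if $\ell$ lies between $\mu_a$ and $\widetilde\mu_a$. On average over $\ell$, it contributes at most $(\widetilde\mu_a-\mu_a)^2/(2w)$. The expected total is at most $\eta m$.
\item An arm outside $B$ has $U_a\leq\ell$, hence $(\mu_a-\ell)_+\leq\xi_a$. The $m$ best arms outside $B$ are among the $2m$ best arms, so their expected contribution is at most $2\eta m$.
\item The third term is at most $\sum_{a\in B}(U_a-\mu_a-r')_+$. As the round was chosen uniformly, its expectation is at most $K(D+n\eta\epsilon_0)/T_0\leq(\eta+o(1))m$.
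\end{itemize}
Therefore
\begin{equation}\label{eq:step1}
R^{(1)}+2T\,\E\cE\leq(C\eta+o(1))mT\,.
\end{equation}

From now on we condition on Phase~1 and translate the rewards so that $\ell=0$. Then $|\mu_a|\leq D+w=o(n)$. Sums over $a$ range over the working arms. Let $\epsilon=\eta/\rho$. If $m'\leq\epsilon m$, the algorithm simply plays dummies for $T$ rounds, and $\Cost\leq\eta mT$. We thus assume that $m'>\epsilon m$.

\paragraph{Step 2: A one-armed problem.}
Choose an integer $M$, and then a number $H\geq2\rho$, such that
\begin{equation}\label{eq:MH}
M\geq\max\big(\rho,\psi(\kappa,\eta)\big)/\eta\,,\qquad\rho Me^{-\sqrt H}\leq\eta\,,\qquad20/\sqrt H\leq\eta\,.
\end{equation}
Let $N=\lceil Mn\rceil$. We may assume that $N\leq2Mn$.

A \emph{rule} $\phi$ manages a single arm. At each time $t\leq T$ it decides whether to pull the arm, using the past of this arm and private randomness. It makes at most $N$ pulls. Its \emph{trajectory} $\tau$ records the times and the rewards of these pulls. We denote by $P_u^\phi$ the law of $\tau$ when the arm has mean $u$. By \eqref{eq:chi} and Pinsker's inequality,
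\begin{equation}\label{eq:lip}
\|P_u^\phi-P_v^\phi\|_1\leq2\sqrt{C_0M}\,|u-v|\,.
\end{equation}
Let $x_t^\phi(u)$ be the probability of a pull at time $t$, and $p_t^\phi(u)$ the probability that $N$ pulls were made before time $t$. We extend these functions to all $u$ by projecting $u$ on $[\mu^-,\mu^+]$.

Let $\chi$ equal $1$ on $[-2H,2H]$, vanish outside $[-3H,3H]$, and be linear in between. Given one rule $\phi_a$ for each working arm, write $\chi_a=\chi(\mu_a)$, $x_{a,t}=x_t^{\phi_a}(\mu_a)$ and $p_{a,t}=p_t^{\phi_a}(\mu_a)$, and define
\begin{equation}\label{eq:J}
J\big((\phi_a)\big)=\sum_{t=1}^T\bigg[\sum_ac_a\chi_ax_{a,t}+\int_0^\rho\Big(m'-\sum_a\chi_ax_{a,t}-\sum_{a:\,c_a\leq y}\big(\chi_ap_{a,t}+\tfrac1M\big)\Big)_+\dd y\bigg]\,.
\end{equation}
We write $J(\phi)$ when all the rules are equal to $\phi$. The first term is the cost of the pulls made by the rules. The integral is the cost of filling the other slots as cheaply as possible with dummies, with arms that have completed $N$ pulls, and with a random fraction $1/M$ of all arms. We will use two observations.
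\begin{itemize}
\item[(O1)] The integrand vanishes if $Mm$ arms have $c_a\leq y$. The last sum in \eqref{eq:J} may therefore be restricted to the $Mm$ best working arms.
\item[(O2)] If $c_a>\rho$, decreasing the number $\chi_ax_{a,t}$ does not increase \eqref{eq:J}.
\end{itemize}

\paragraph{Step 3: The oracle does not beat the best rule.}
We prove that
\begin{equation}\label{eq:step3}
\inf_\phi J(\phi)\leq\Cost^\pi+T\cE+(\eta+o(1))mT\,.
\end{equation}

\noindent\textbf{Step 3.1: One rule per arm.}
The first $N$ pulls of arm $a$ under $\pi$ follow a rule $\phi_a$, whose private randomness consists of the randomization of $\pi$ and the rewards of the other arms.

Fix a round $t$. Let $e_a$ indicate that $\pi$ makes one of the first $N$ pulls of arm $a$ in this round, and let $l_a$ indicate that it makes a later pull. Then $\sum_a(e_a+l_a)\geq m'$, and
\[
\sum_ac_a(e_a+l_a)\geq\sum_ac_a\chi_ae_a+\int_0^\rho\sum_{a:\,c_a>y}\big((1-\chi_a)e_a+l_a\big)\dd y\,.
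\]
The integrand is nonnegative, and it is at least
\[
m'-\sum_a\chi_ae_a-\sum_{a:\,c_a\leq y}\chi_al_a-\sum_{a:\,c_a\leq y}(1-\chi_a)(e_a+l_a)\,.
\]
The last sum involves only played working arms with mean above $2H$. There are at most $\cE/(2H)\leq\cE/\rho$ of them. Since $\E e_a=x_{a,t}$ and $\E l_a\leq p_{a,t}$, we obtain
\begin{equation}\label{eq:individual}
J\big((\phi_a)\big)\leq\Cost^\pi+T\cE\,.
\end{equation}

\noindent\textbf{Step 3.2: Large groups follow the same rule.}
The rules $\phi_a$ may differ, because an oracle that knows the list of the means learns about arm $a$ from the other arms. We show that this effect vanishes on average.

Let $f_u(\tau)$ be the product of $\mathrm d\nu_u/\mathrm d\nu_{\mu^-}$ over the rewards in $\tau$, and identify a rule $\phi$ with the measure $P^\phi_{\mu^-}$. Then $P_u^\phi=f_u\cdot\phi$, and an average of rules is a rule.

Partition $[-3H,3H]$ into $\lceil6H/\delta\rceil$ intervals of length at most $\delta$. A \emph{bin} is the set of working arms with mean in one interval, and it is \emph{large} if it has at least $s$ elements. The constants $\delta$ and $s$ are chosen in Step~3.3. Let $\cI\neq\cJ$ be large bins, and let $u$ and $v$ be the means of one arm of each. Let $\phi_\cI$ and $\phi_\cJ$ be the averages of the $\phi_a$ over these bins. Put
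\[
q=\frac{f_u}{f_u+f_v}\,,\qquad h=\frac{f_uf_v}{f_u+f_v}\,.
\]

Select $s$ arms uniformly at random in each of the two bins, permute these $2s$ arms uniformly among their positions, and run $\pi$. Call $\P$ the law of this experiment. Let $Z_i=1$ if position $i$ holds an arm of $\cI$ and $Z_i=0$ otherwise, and let $\tau_i$ be the trajectory at position $i$. For a measurable function $g$ with $|g|\leq1$, consider
\[
X=\sum_{i=1}^{2s}g(\tau_i)\big(Z_i-q(\tau_i)\big)\,.
\]
As $\pi$ is symmetric, the permutation does not change the law of the trajectory of any arm. Using \eqref{eq:lip} and the identity $(1-q)f_u=qf_v=h$, we get
\begin{equation}\label{eq:EX}
\frac1s\,\E_\P X\geq\int gh\dd(\phi_\cI-\phi_\cJ)-4\sqrt{C_0M}\,\delta\,.
\end{equation}

Now fix the selected arms, and define a second experiment $\Q$. The $Z_i$ are independent fair bits. The first $N$ rewards at position $i$ have mean $u$ if $Z_i=1$, and mean $v$ otherwise. When position $i$ completes $N$ pulls, $Z_i$ is \emph{disclosed}. Its later rewards are then drawn from the next arm in a uniformly shuffled list of the selected arms of the corresponding bin. The list is repeated if it runs out. The bits that are still hidden after round $T$ are disclosed at that time. Simultaneous disclosures are made one by one.

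Under $\Q$, a hidden bit $Z_i$ enters the likelihood of the past only through the rewards at position $i$. Just before its disclosure, $\tau_i$ is determined, and the conditional mean of $Z_i$ is $q(\tau_i)$ by Bayes' formula. Hence $X$ is a sum of $2s$ martingale differences, each ranging over an interval of length at most $1$. Hoeffding's lemma gives $\E_\Q e^{\lambda X}\leq e^{\lambda^2s/4}$.

Let $\P'$ be the experiment $\P$ in which the first $N$ rewards of the selected arms have the rounded means $u$ and $v$. Under $\P'$, the identity of the arm at position $i$ matters only through $Z_i$ until the $N$th pull. It can therefore be drawn at that moment, uniformly among the unused selected arms of its bin. So $(Z_i,\tau_i)_i$ has the same law under $\P'$ as under $\Q$ conditioned on $\sum_iZ_i=s$, an event of probability at least $1/(2s+1)$. For the laws of $(Z_i,\tau_i)_i$, inequality \eqref{eq:chi} gives
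\[
\KL(\P,\Q)\leq\KL(\P,\P')+\log(2s+1)\leq4sC_0M\delta^2+\log(2s+1)\,.
\]
The variational formula for the entropy yields $\lambda\E_\P X\leq\KL(\P,\Q)+\lambda^2s/4$ for all $\lambda>0$, that is, $\E_\P X\leq\sqrt{s\,\KL(\P,\Q)}$. We average over the selection, combine with \eqref{eq:EX}, and maximize over $g$:
\[
\int h\dd|\phi_\cI-\phi_\cJ|\leq\zeta_0:=\sqrt{\frac{\log(2s+1)}s}+6\sqrt{C_0M}\,\delta\,.
\]

It remains to replace $h$ by $f_u$. We have $f_u^2/h=f_u+f_u^2/f_v$. The squared likelihood ratio is a submartingale under $\nu_v$, so \eqref{eq:chi} gives $\int(f_u^2/f_v)\dd\phi\leq\Gamma:=e^{72C_0MH^2}$ for every rule $\phi$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:same}
\big\|P_u^{\phi_\cI}-P_u^{\phi_\cJ}\big\|_1=\int f_u\dd|\phi_\cI-\phi_\cJ|\leq\sqrt{4\Gamma\zeta_0}\,.
\end{equation}

\noindent\textbf{Step 3.3: A common rule.}
Let $\phi=\phi_\cJ$ for some large bin $\cJ$, or any rule if there is no large bin. By \eqref{eq:lip} and \eqref{eq:same}, every large bin $\cI$ satisfies
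\[
\Big\|\sum_{a\in\cI}\big(P_{\mu_a}^{\phi_a}-P_{\mu_a}^\phi\big)\Big\|_1\leq\zeta_1|\cI|\,,\qquad\zeta_1=\sqrt{4\Gamma\zeta_0}+4\sqrt{C_0M}\,\delta\,.
\]
We replace every $\phi_a$ by $\phi$ in \eqref{eq:J}. Arms outside the bins have $\chi_a=0$. The bins that are not large contain $O(1)$ arms in total, which change $J$ by $O(T)=o(mT)$. For the large bins, let $C'$ denote constants that do not depend on $\delta$ or $s$.

Within a bin, $\chi_a$ and $c_a\chi_a$ vary by at most $C'\delta$. For any signs $\sigma_t$, the function $\sum_t\sigma_t\mathbf 1\{\text{pull at }t\}$ of the trajectory is bounded by $N$. The sums that involve $x_{a,t}$ thus change by at most $C'(\zeta_1+\delta)KN$, in absolute value and summed over $t$.

For the sum that involves $p_{a,t}$, by (O1) we need only consider the $y$ for which $\{a:c_a\leq y\}$ has fewer than $Mm$ elements. Apart from arms with $\chi_a=0$, this set consists of whole bins and of a part of one bin. The whole bins contribute a change of at most $C'(\zeta_1+\delta)Mm$. Each of the $Mm$ best arms lies in the partial bin only for a set of $y$ of measure at most $\delta$.

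Altogether, $J(\phi)\leq J((\phi_a))+(C'(\zeta_1+\delta)+o(1))mT$. Since $\Gamma$ does not depend on $\delta$ or $s$, we can choose them so that $C'(\zeta_1+\delta)\leq\eta$. With \eqref{eq:individual}, this proves \eqref{eq:step3}.

\paragraph{Step 4: Every rule can be executed.}
Given a rule $\phi$, we describe $T$ rounds of play with expected cost at most
\begin{equation}\label{eq:step4}
J(\phi)+(C\eta+o(1))mT\,.
\end{equation}

\noindent\textbf{Step 4.1: The guard.}
The \emph{guard of depth $H$} stops a rule for good as soon as its rewards satisfy $\sum_{i\leq k}(Y_i+H)\leq-n/\sqrt H$. By Lemma~\ref{lem:line}, for an arm of mean $u$:
\begin{itemize}
\item[(G1)] if $u\geq-H/2$, the guard acts with probability at most $e^{-\sqrt H}$;
\item[(G2)] if $u\leq-2H$, the expected cost of the pulls is at most $(20/\sqrt H+o(1))n$.
\end{itemize}

\noindent\textbf{Step 4.2: The schedule.}
Each working arm runs an independent guarded copy of $\phi$ in a virtual time $t$. Let $Q_t$ be the set of arms that request a pull at time $t$. The \emph{pool} $\mathcal P_t$ consists of the arms that made $N$ requests before time $t$, together with a random set, drawn once, that contains each working arm independently with probability $1/M$.

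There may be more than $m'$ requests. We let the surplus spill over to the next round, as in the wrap-around schedule of \citet{McN59}. At the beginning of step $t$, fewer than $m'$ arms have a pending request from time $t-1$. For all other arms, the request at time $t$ is already known. Step $t$ proceeds as follows.
\begin{enumerate}
\item In one round, serve the pending requests, and then as many time-$t$ requests of the other arms as possible. Give any free slots to the index routine. Its available arms are the dummies and the arms of $\mathcal P_t$ that are not being served.
\item The set $Q_t$ is now known. As long as at least $m'$ of its requests are pending, serve $m'$ of them in an additional round.
\end{enumerate}
Each step lasts at least one round. We stop after $T$ rounds.

\medskip\noindent\textbf{Step 4.3: The cost.}
Let $x'_{a,t}$ and $p'_{a,t}$ be the analogues of $x_{a,t}$ and $p_{a,t}$ for the guarded rule. The requests have expected cost at most $\sum_{t,a}c_ax'_{a,t}$.

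If step $t$ has a free slot, then every arm of $Q_t$ is played in its first round. The cheapest way to fill the free slots then costs at most
\[
\int_0^\rho\big(m'-Z_t(y)\big)_+\dd y\,,\qquad Z_t(y)=\big|Q_t\cup\{a\in\mathcal P_t:c_a\leq y\}\big|\,.
\]
Here $Z_t(y)$ is a sum of independent indicators, with
\[
\E Z_t(y)\geq\big(1-\tfrac1M\big)\Sigma_t(y)\,,\qquad\Sigma_t(y)=\sum_ax'_{a,t}+\sum_{a:\,c_a\leq y}\big(p'_{a,t}+\tfrac1M\big)\,.
\]
By Lemma~\ref{lem:bernoulli}, $\E(m'-Z_t(y))_+\leq(m'-\Sigma_t(y))_++m/M+\sqrt m$.

The available sets and the numbers of free slots are independent of the rewards read by the index routine, and hence so are the cheapest fillings. At most $mT/N\leq K/M$ arms complete $N$ pulls in $T$ rounds, so the final pool has expected size at most $2K/M$. We apply \eqref{eq:optimism} with $f(u)=\min(u,0)$, and \eqref{eq:index} with $r=\eta$. The expected cost of the index routine exceeds that of the cheapest fillings by at most
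\[
2\eta mT+\frac{2K}M\big(D+n\psi(\kappa,\eta)\big)\leq(4\eta+o(1))mT\,.
\]

The total expected cost is thus at most $J'+(5\eta+o(1))mT$, where $J'$ is the expression \eqref{eq:J} with $x'_{a,t}$ and $p'_{a,t}$ in place of $\chi_ax_{a,t}$ and $\chi_ap_{a,t}$. We pass from $J(\phi)$ to $J'$ in three moves.
\begin{itemize}
\item For $\mu_a\geq-\rho$, setting $\chi_a=1$ does not increase the expression, because $c_a=0$ wherever $\chi_a<1$. By (G1) and (O1), adding the guard then increases it by at most $\rho e^{-\sqrt H}(KN+MmT)\leq3\eta mT$.
\item For $-2H\leq\mu_a<-\rho$, we have $\chi_a=1$ and $x'_{a,t}\leq x_{a,t}$. There is no increase, by (O2).
\item For $\mu_a<-2H$, we replace $\chi_ax_{a,t}$ by $0$ using (O2), and then by $x'_{a,t}$. By (G2), the increase is at most $(\eta+o(1))Kn$.
\end{itemize}
This proves \eqref{eq:step4}.

\paragraph{Step 5: The census.}
We construct, at expected cost at most $(C\eta+o(1))mT$, an estimate $\widehat J$ such that
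\begin{equation}\label{eq:step5}
\E\sup_\phi\big|\widehat J(\phi)-J(\phi)\big|\leq(C\eta+o(1))mT\,.
\end{equation}

\noindent\textbf{Step 5.1: What must be estimated.}
Let $G$ be the empirical distribution of the working means, and let
\[
\Lambda(y)=\min\big(Mm,\ \#\{a:\mu_a>y\}\big)\,,\qquad-\rho\leq y\leq3H\,.
\]
The function $\Lambda$ encodes the $Mm$ best working means, clipped to $[-\rho,3H]$ and padded with the value $-\rho$. By (O1), $J(\phi)$ depends on the means only through $G$ and $\Lambda$. Any probability measure $\widehat G$ on $\overline\R=[-\infty,+\infty]$ and any nonincreasing function $\widehat\Lambda$ with values in $\{0,\dots,Mm\}$ thus define a plug-in estimate $\widehat J$.

Let $d(\widehat G,G)$ be the Wasserstein-$1$ distance between the two measures after clipping to $[-3H,3H]$. There is a constant $C_1\geq1$, depending only on $\rho,M,H,C_0$, such that
\begin{equation}\label{eq:stability}
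\sup_\phi|\widehat J(\phi)-J(\phi)|\leq C_1mT\Big(d(\widehat G,G)+\frac1m\int_{-\rho}^{3H}|\widehat\Lambda-\Lambda|\Big)\,.
\end{equation}
Indeed, by \eqref{eq:lip}, the functions $\chi(u)\sum_t\sigma_tx^\phi_t(u)/n$ and $(-u)_+\chi(u)\sum_tx^\phi_t(u)/n$ are Lipschitz, uniformly in $\phi$ and in the signs $\sigma_t$. They vanish outside $[-3H,3H]$. As $Kn=mT$, this gives the first term. Next, the map
\[
u\longmapsto\Big(y\mapsto\mathbf 1\{u\geq-y\}\big(\chi(u)p_t^\phi(u)+1/M\big)\Big)\in L^1[0,\rho]
\]
is Lipschitz, and is constant on each side of $[-\rho,3H]$. The $\ell^1$ distance between two sorted lists is the $L^1$ distance between their counting functions, which gives the second term.

\medskip\noindent\textbf{Step 5.2: Estimating a distribution of means.}
Let $\zeta>0$ be a constant, and let $B$ be a set of at least $m'$ working arms or dummies. Let $G_B$ be the empirical distribution of their means, dummies being counted as $-\infty$. We show how to obtain, at expected cost $(\eta+o(1))mT$, an estimate with
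\begin{equation}\label{eq:deconv}
\E\,d(\widehat G_B,G_B)\leq\zeta+o(1)\,.
\end{equation}
When $m$ is of the order of $K$, there is no time to measure any single mean accurately. We use instead a minimum-distance deconvolution, a standard tool of empirical Bayes estimation \citep{R64}.

Draw $s'$ elements of $B$ uniformly without replacement. Pull them in parallel $k=\lceil\epsilon n\rceil$ times, under a guard of depth $H'$, with dummies in the other slots. For each of them, record its empirical mean, or $-\infty$ if it is a dummy or was stopped by the guard. The dummies cost at most $\rho mk\leq(\eta+o(1))mT$. For constant $s'$ and $H'$, the other pulls have expected cost $O(n)=o(mT)$, by (G2).

Let $d'$ be the Wasserstein-$1$ distance on $\overline\R$ for the metric $|\arctan u-\arctan v|$. Let $\sigma^2$ be the variance of the average of $k$ rewards whose mean is the point of $[\mu^-,\mu^+]$ closest to $0$. The number $\sigma$ is known, and stays in a fixed compact subset of $(0,\infty)$.

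The value recorded for an arm of mean $u$ has a law within $d'$-distance $\delta(H')+o(1)$ of $\mathcal N(u,\sigma^2)$, uniformly in $u$, where $\delta(H')\to0$ as $H'\to\infty$. For $|u|\leq H'/2$, this follows from (G1) and the Berry--Esseen theorem. Indeed, the standardized third moments are bounded on $[\mu^-,\mu^+]$, the variance is a continuous function of the mean, and $|u|$ is $O(n^{-1/2})$ in the original units. For $|u|>H'/2$, both laws concentrate near the same infinite endpoint, by Chebyshev's inequality and (G1).

Since $|B|\to\infty$, the $s'$ draws are within $o(1)$ in total variation of independent draws. Let $\widehat L$ be the empirical law of the recorded values. For large $s'$ and $H'$, the quantity $\E\,d'(\widehat L,G_B*\mathcal N(0,\sigma^2))$ is therefore at most an arbitrarily small constant plus $o(1)$. Here convolution leaves the masses at $\pm\infty$ in place.

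The map $(G,\sigma)\mapsto(G*\mathcal N(0,\sigma^2),\sigma)$ is continuous on a compact space. It is injective, because the Gaussian characteristic function does not vanish. Its inverse is thus uniformly continuous. Moreover, $d$ is bounded and continuous. So any $\widehat G_B$ that minimizes $d'(\widehat L,\widehat G_B*\mathcal N(0,\sigma^2))$ over a fine enough finite net satisfies \eqref{eq:deconv}.

\medskip\noindent\textbf{Step 5.3: Estimating the best means.}
The best $Mm$ arms may be invisible in $G$, so we first gather a sample of them in a shortlist. Let $\beta=\eta\epsilon/(C_1M)$. Choose an index parameter $\kappa'$ with $\E\xi_a\leq\beta$, and then $\alpha>0$ with
\[
\alpha\psi(\kappa',\beta)\leq\epsilon\beta\qquad\text{and}\qquad\alpha M\leq\epsilon/2\,.
\]
Let $\Pi$ contain each working arm independently with probability $\alpha$. Run the index routine with parameter $\kappa'$ and $m'$ slots, on $\Pi$ and the dummies, for $T_1=\lceil\epsilon T\rceil$ rounds. Let $B$ be the set played in a uniformly chosen round, and $U_a$ the indices at its beginning. By \eqref{eq:index},
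\begin{equation}\label{eq:short}
\E\sum_{a\in B}(U_a-\mu_a)_+\leq\beta m+\frac{\alpha K(D+n\psi(\kappa',\beta))}{T_1}\leq(2\beta+o(1))m\,.
\end{equation}
Comparing with the set of dummies in \eqref{eq:optimism} shows that this run has expected cost at most $(3\eta+o(1))mT$.

For $E=\Pi$ or $E=B$, let $\Lambda_E(y)=\min(Mm,\ \alpha^{-1}\#\{a\in E:\mu_a>y\})$. The variance of a binomial variable gives
\[
\E|\Lambda_\Pi(y)-\Lambda(y)|\leq\sqrt{Mm/\alpha}=o(m)\,.
\]
If more than $Mm$ means exceed $y$, this is seen by counting only $Mm$ of them.

Let $j=\lceil\alpha Mm\rceil$, which is at most $m'$ for large $m$. Let $S$ be the set of the $j$ best elements among $\Pi$ and the dummies. Form $S'\subset B$ by replacing the elements of $S\setminus B$ with distinct, uniformly chosen elements of $B\setminus S$. Each element of $B\setminus S$ is chosen with probability at most $j/m'$, and its index is at least that of the element it replaces. Since $\Lambda_B\leq\Lambda_\Pi$, inequality \eqref{eq:short} gives
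\[
\alpha\,\E\int_{-\rho}^{3H}|\Lambda_\Pi-\Lambda_B|\leq\E\Big[\sum_{a\in S}\mu_a-\sum_{a\in S'}\mu_a\Big]\leq j\beta+\frac j{m'}(2\beta+o(1))m\,.
\]
Hence $\frac1m\E\int|\Lambda_\Pi-\Lambda_B|\leq3M\beta/\epsilon+o(1)=3\eta/C_1+o(1)$.

Finally, apply Step~5.2 with $\zeta=\alpha\eta/C_1$, once to all the working arms to obtain $\widehat G$, and once to $B$. Let $\widehat\Lambda(y)$ be the integer part of $\min\big(Mm,\ \alpha^{-1}m'\widehat G_B((y,+\infty])\big)$. Then $\frac1m\E\int|\widehat\Lambda-\Lambda_B|\leq\eta/C_1+o(1)$, and \eqref{eq:step5} follows from \eqref{eq:stability}.

\paragraph{Conclusion of the proof.}
Phase~3 chooses a rule $\widehat\phi$ that minimizes $\widehat J$ up to $1$. This can be done measurably by searching a countable family of rules, since the functions $(x_t^\phi,p_t^\phi)_t$ lie in a separable space of continuous functions. Phase~4 executes $\widehat\phi$. By \eqref{eq:step4}, \eqref{eq:step5} and \eqref{eq:step3}, conditionally on Phase~1,
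\[
\E\,\Cost\leq\inf_\phi J(\phi)+(C\eta+o(1))mT\leq\Cost^\pi+T\cE+(C\eta+o(1))mT\,.
\]
We insert this and \eqref{eq:step1} in \eqref{eq:decomp}. Taking the infimum over symmetric $\pi$ gives \eqref{eq:goal}.

Choose an increasing sequence $\omega_i\to\infty$ such that, for $\eta=2^{-i}$ and $\omega\geq\omega_i$, the term $o(1)$ in \eqref{eq:goal} is at most $2^{-i}$. Census uses the largest $i$ with $\omega_i\leq\omega$. If there is none, it runs the index routine with $\kappa=1$ throughout. Its regret is then at most $\min(CmT+KD,\ mTD)$, which is bounded by a constant times $mT$. This gives a bounded function $\varepsilon$ that tends to $0$.\qed

\section{Proof of Theorem~\ref{th:asymptotic}}\label{sec:proof2}

We return to the original units. Phase~0 is run only if $T\geq K^4$. Let
\[
L=\lceil\log^2T\rceil\,,\qquad w=\sqrt{4V\log(T)/L}\,,\qquad w'=9K^2w\,,\qquad\kl_+(u,v)=\kl(u,v)\mathbf 1\{u\leq v\}\,.
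\]

\paragraph{The test.}
An \emph{attempt of size $k_0$} has four stages. The first three use separate rewards.
\begin{enumerate}
\item Pull every arm $k_0$ times. Let $S$ be the set of the $m$ empirically best arms, and $a_0$ the empirically worst arm of $S$.
\item Play $S$ for $L$ rounds, and let $h$ be the new empirical mean of $a_0$. The attempt fails if $h-w'\notin I$.
\item For each $a\notin S$ in turn, play $S$ with $a$ in place of $a_0$, for at most $L$ rounds. Stop and declare $a$ \emph{low} as soon as $k\,\kl_+(\hmu_{a,k},h-w')\geq\log(TL)$.
\item Every arm that is not low now has $L$ rewards. Declare it \emph{middle} if $|\hmu_{a,L}-h|\leq2w$, and \emph{high} if $\hmu_{a,L}\geq h+w'+w$.
\end{enumerate}
The attempt succeeds if all arms are classified, fewer than $m$ are high, and at least $m$ are high or middle.

Census makes an attempt of size $\lceil\sqrt{\log T}\rceil$ and, if it fails, one of size $L$. After a success, it plays the high arms in every round, and runs the algorithm of Section~\ref{sec:proof1} on the middle arms with the $m''$ remaining slots. After two failures, it runs that algorithm on all arms.

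Call a classification \emph{correct} if low, middle and high arms satisfy respectively
\[
\mu_a\leq h-w'\,,\qquad|\mu_a-h|\leq3w\,,\qquad\mu_a\geq h+w'\,.
\]
In a given attempt, $\P(|\hmu_{a,L}-\mu_a|>w)\leq2/T^2$. By Chernoff's bound and a union bound over $k\leq L$, an arm is wrongly declared low with probability at most $1/T$. An incorrect success thus has probability at most $6K/T$.

\paragraph{Step 1: The test preserves Theorem~\ref{th:uniform}.}
The test lasts at most $6KL$ rounds. Together with incorrect successes, it adds at most $12mKLD$ to the regret. Since $T\geq K^4$, this is $o(\sqrt{mKT})$.

After a correct success, the high arms and the $m''$ best middle arms form an optimal set. We claim that the oracle regret of the problem on the middle arms is at most $R_T^\circ(\mu)$. Given a symmetric strategy $\pi$ for the full problem, emulate it on the middle arms, simulating the rewards of the high and low arms. The oracle may do so, as it is chosen for the instance.

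A round in which $\pi$ plays all high arms and no low arm is copied with the same regret. In any other round, $\pi$ suffers a regret of at least $w'-3w\geq6K^2w$. The emulator collects the required middle rewards in at least one and at most $K$ rounds, each with regret at most $6mw$. This proves the claim.

As $T/K\geq m''$, the remaining error is at most $\varepsilon(m'')\sqrt{Vm''KT}$. Since $\varepsilon$ is bounded and tends to $0$, we have $\max_{m''\leq m}\varepsilon(m'')\sqrt{m''/m}\to0$ as $m\to\infty$. Theorem~\ref{th:uniform} therefore holds with Phase~0, for a larger function $\varepsilon$.

\paragraph{Step 2: A fixed instance.}
Fix $m$, $K$ and $\mu$, and let $T\to\infty$, so that $w$ and $w'$ tend to $0$. After a correct success, all middle arms have the same mean, and no further regret is incurred.

Say that an attempt \emph{starts well} if its first stage orders correctly all pairs of arms with distinct means. This fails with probability $O(e^{-\gamma k_0})$, for some $\gamma>0$ depending on $\mu$. If an attempt starts well, then $S$ is optimal and $\mu_{a_0}=\mu_{(m)}$. Outside an event of probability $O(1/T)$, it then succeeds, and the middle arms are those of mean $\mu_{(m)}$. Two failures or an incorrect success therefore have probability $O(1/T)$, and contribute $O(1)$ to the regret.

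The first stage of the first attempt has regret $O(\sqrt{\log T})$. The event that this attempt starts badly or fails contributes $O(Le^{-\gamma\sqrt{\log T}}+L/T)=o(1)$ to the regret of the test. If it starts well, then its second stage has no regret, and a pull of arm $a$ in its third stage has regret $\mu_{(m)}-\mu_a$.

Let $\mu_a<\mu_{(m)}$, fix a small $\delta>0$, and set
\[
k_a=\bigg\lceil\frac{\log(TL)}{\kl(\mu_a+\delta,\mu_{(m)}-\delta)}\bigg\rceil\,.
\]
Arm $a$ is declared low within $k_a$ pulls, unless $\hmu_{a,k_a}>\mu_a+\delta$ or $h-w'<\mu_{(m)}-\delta$. These events have polynomially small probability in $T$, and on them the arm is pulled at most $L$ times.

\paragraph{Conclusion of the proof.}
We have shown that $R_T(\mu)\leq\sum_{a:\,\mu_a<\mu_{(m)}}(\mu_{(m)}-\mu_a)k_a+o(\log T)$. Divide by $\log T$, and let $T\to\infty$ and then $\delta\to0$.\qed

\section{Proof of Theorem~\ref{th:converse}}\label{sec:proof3}

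The idea is that the oracle may stop searching once it has found $m$ good arms, whereas other strategies must rule out better ones. The first half is the bounded-regret phenomenon of \citet{BPR13}.

We use the units \eqref{eq:units}, translated so that $\mu^-=0$. Let $\Delta$ be a constant chosen below, and take $n$ so large that $2\Delta\leq D$ and $\Delta^2\leq n$. In the instance $\mu$, the first $m$ arms have mean $\Delta$ and the others have mean $0$. The instance $\mu'$ is obtained by raising to $2\Delta$ a set $S$ of $m$ arms of mean $0$.

\paragraph{Step 1: The oracle.}
Let $\mu^\star$ be the largest mean of the instance. Each slot draws an arm uniformly among those not held by other slots. It keeps this arm until the sum of $Y-\mu^\star+\Delta/2$, over the rewards $Y$ obtained since the draw, is at most $-n/\Delta$. It then draws again.

By Lemma~\ref{lem:line}, an optimal arm is kept forever with probability at least $1-e^{-1}\geq1/2$. A suboptimal arm is kept for at most $37n/\Delta^2$ rounds in expectation. Each draw gives an optimal arm with probability at least $1/K$, so a slot makes at most $2K$ draws in expectation. A pull has regret at most $2\Delta$. On both instances, therefore,
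\[
R_T^\circ\leq a_m\frac{mT}\Delta\,,\qquad a_m=148m\,.
\]

\paragraph{Step 2: Other strategies.}
Suppose that $R_T^\pi\leq R_T^\circ+a_mmT/\Delta$ on all instances. On $\mu$, the arms of mean $0$ then receive at most $2a_mmT/\Delta^2$ pulls in expectation. Let $S$ consist of the $m$ least pulled among them. As $K-m\geq K/2$, these receive at most $4ma_mn/\Delta^2$ pulls. By \eqref{eq:chi}, the divergence between the laws of the history under $\mu$ and $\mu'$ is at most $b_m=16C_0ma_m$.

Let $E$ be the event that the first $m$ arms receive at least $mT/2$ pulls. The inequality of \citet{BH79} states that $P(E^c)+Q(E)\geq\frac12e^{-\KL(P,Q)}$. It yields
\[
\frac{4a_mmT}\Delta\geq R_T^\pi(\mu)+R_T^\pi(\mu')\geq\frac{\Delta mT}2\big(\P_\mu(E^c)+\P_{\mu'}(E)\big)\geq\frac{\Delta mT}4e^{-b_m}\,.
\]
This is false for $\Delta=5\sqrt{a_me^{b_m}}$. The theorem follows with $\gamma_m=a_m/\Delta$.\qed

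\section{Conclusion and Perspectives}\label{sec:conclusion}

With a bounded number of plays, and in particular in the setting of kl-UCB$^{++}$, no strategy is best on all the instances of the critical scale, and one has to choose a criterion. With a growing number of plays this choice disappears. One algorithm is optimal instance by instance, and it also attains the logarithmic constant on every fixed instance.

The result has three limits. The error is additive, so that the ratio $R_T/R_T^\circ$ is only shown to tend to $1$ where $R_T^\circ$ is of order $\sqrt{mKT}$. The proof gives no rate for $\varepsilon$, and its use of deconvolution suggests that the rate of this construction is slow. Finally, Phase~3 optimizes over all one-armed rules, and we make no claim about its running time. It would be interesting to find the optimal order of $\varepsilon$, and to know whether Thompson sampling or a Whittle index with an estimated prior is uniformly optimal.

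\appendix
\section{Some Technical Lemmas}\label{app}

We use the units \eqref{eq:units}.

\begin{lemma}\label{lem:index}
The inequalities \eqref{eq:index} hold.
\end{lemma}
\begin{proof}
The projection moves the index towards $\mu_a$, so we may ignore it. Fix $j\geq0$ and let $t=2^j/n$. By the sub-Gaussian maximal inequality, the maximum of $\mu_a-\hmu_{a,k}$ over $2^j\leq k<2^{j+1}$ exceeds $z>0$ with probability at most $e^{-z^2t/4}$. On this range the bonus is at least $\kappa(2t)^{-3/4}$. The range therefore contributes to $\E\xi_a$ at most
\[
\sqrt{\pi/t}\,\exp\big(-\kappa^2t^{-1/2}/12\big)=\sqrt\pi\,\kappa^{-2}z_je^{-z_j/12}\,,\qquad z_j=\kappa^2t^{-1/2}\,.
\]
The $z_j$ form a geometric sequence, so the sum over $j$ is at most $C\kappa^{-2}$.

In the second inequality, the term $k=0$ is at most $D$. For $k\geq1$, we split $r$ equally between the bonus and the deviation. Comparison with an integral gives
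\[
\sum_{k\geq1}\big(\kappa(n/k)^{3/4}-r/2\big)_+\leq4\kappa n(2\kappa/r)^{1/3}\,,
\]
and
\[
\sum_{k\geq1}\E(\hmu_{a,k}-\mu_a-r/2)_+\leq\int_{r/2}^\infty\sum_{k\geq1}e^{-kz^2/(2n)}\dd z\leq\frac{4n}r\,.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:line}
Let $X_1,X_2,\dots$ be i.i.d.\ with mean $\delta$, and sub-Gaussian with variance proxy $n$. For $x>0$, let $\tau=\inf\{k:X_1+\dots+X_k\leq-x\}$. If $\delta>0$, then $\P(\tau<\infty)\leq e^{-2\delta x/n}$. If $\delta<0$, then $\E\tau\leq1+2x/|\delta|+8n/\delta^2$.
\end{lemma}
\begin{proof}
For $\delta>0$, apply the maximal inequality to the supermartingale $\exp(-2\delta(X_1+\dots+X_k)/n)$. For $\delta<0$ and $k\geq2x/|\delta|$, the event $\tau>k$ requires the centered sum to exceed $k|\delta|/2$. This has probability at most $e^{-k\delta^2/(8n)}$, and we sum over $k$.
\end{proof}

\begin{lemma}\label{lem:bernoulli}
If $Z$ is a sum of independent indicators and $k>0$, then $\E(k-Z)_+\leq(k-\E Z)_++\sqrt k$.
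\end{lemma}
\begin{proof}
If $\E Z\leq k$, use $\E|Z-\E Z|\leq\sqrt{\E Z}$. Otherwise, keep each indicator independently with probability $k/\E Z$. This decreases $Z$ and brings its mean to $k$.
\end{proof}

\begin{lemma}\label{lem:rate}
If $m\leq K/2$ and $\omega$ is large enough, then $R_T^*\geq mT/(10\sqrt{C_0})$.
\end{lemma}
\begin{proof}
This is the usual change-of-measure argument of \citet{ACFS02}. Let $\Delta=1/(2\sqrt{C_0})$ and $p=m/K$. Independently, give each arm the mean $\mu^-+\Delta$ with probability $p$, and the mean $\mu^-$ otherwise. Let $\beta T$ and $\alpha T$ be the conditional expectations of $N_a(T)$ in these two cases, averaged over $a$.

Then $p\beta+(1-p)\alpha=p$, so that $\alpha\leq\min(1-\beta,2p)$. By Pinsker's and Jensen's inequalities and \eqref{eq:chi},
\[
\beta\leq\alpha+\sqrt{\alpha TC_0\Delta^2/(2n)}\leq1-\beta+1/2\,,
\]
and $\beta\leq3/4$. An optimal set contains at least $m-\sqrt m$ good arms in expectation, by Lemma~\ref{lem:bernoulli}. The Bayes regret is thus at least $\Delta T(m/4-\sqrt m)$.
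\end{proof}

\end{document}
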